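\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\qed}{\hfill \ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\boxedtext}[2]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1:} \textit{#2}}}\medskip}

\title{Coalitional Beliefs in Linear Cournot Networks\\ of Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract} In a symmetric Cournot market, full cooperation is stable if potential deviators expect the other firms to break into many coalitions. We extend this principle to weighted networks with unequal unit costs, assuming that demand is linear, has a symmetric positive definite matrix and satisfies gross substitutes. When the grand coalition produces every good, we replace the number of coalitions by a network version of market share. A coalition whose least share is $r^2$ cannot gain by deviating if it expects all outsider shares to be at most $r/(2-r)$. For a single deviator the bound is $r(1+r)/2$, and no bound continuous in $r$ can exceed this value at $r=2/3,2/4,2/5,\dots$ For arbitrary unit costs, we construct a core allocation for the belief that outsiders stay alone. Without gross substitutes this core can be empty with four firms. We also find the exact number of outsider coalitions needed in the symmetric market, correcting an earlier formula.\\

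\noindent \textbf{Keywords} Cooperative game, Cournot competition, Core, Gross substitutes, Network stability

\section{Introduction}

What a group of firms earns after leaving a cartel depends on how the remaining firms reorganize. The group can rarely compute this, so it acts on a \emph{belief}, and the stability of the cartel depends on the beliefs that are held. Lekeas \cite{Lekeas} studied this problem for $n$ Cournot agents with a common cost and a common substitution parameter $\gamma$. His main theorem states that for $\gamma\in(0,1]$ there is a threshold $j^*(n,s,\gamma)$ such that $s$ agents do not deviate if they expect more than $j^*$ outsider coalitions.

Later work has gone in two directions. The first considers other games and richer beliefs. Stamatopoulos \cite{Stam16} obtained thresholds on the number of coalitions in aggregative games, such as $n/s-1$ in linear aggregative games. Probabilistic beliefs in symmetric games are treated in \cite{LS14,LS26}. The second direction fixes the belief that all outsiders stay alone, which defines the $\gamma$-core of Chander and Tulkens \cite{CT} (the name is unrelated to the parameter $\gamma$). Its non-emptiness is known, under suitable assumptions, for homogeneous goods \cite{Chander,Lardon12}, for symmetrically differentiated goods \cite{Lardon19} and for asymmetric aggregative games \cite{Stam18}. These results rest on symmetry or on a single aggregate through which all agents interact, and a network in general offers neither. Cores under unequal substitutability are studied in \cite{WM,Takeda}, to our knowledge for few firms or for particular patterns of substitution. This leads to the following

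\boxedtext{Basic Question}{Which beliefs keep the agents together when they have different costs and their links have different strengths?}

We work with linear demand and gross substitutes, which includes the market of \cite{Lekeas} for every $\gamma\in(0,1)$. Theorem \ref{share} gives a square-root threshold on the market shares of the outsider coalitions. It holds on every such network in which the grand coalition produces all goods. Theorem \ref{allcosts} allows any cost vector and shows that a threshold on the number of coalitions still exists, because the $\gamma$-core is never empty. We give examples that delimit both theorems. In the symmetric market we also compute the exact threshold, which shows that the value of $j^*$ proposed in \cite{Lekeas} can be too small when $\gamma<1$.

Section 2 describes the model. Section 3 bounds the worth of a deviating coalition, section 4 studies the core and section 5 concludes. Two counterexamples are in the Appendix.

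\section{The model}

The agents $N=\{1,\dots,n\}$ are the nodes of a weighted network. Agent $i$ produces $q_i\ge 0$ at unit cost $c_i$ and sells at price $P_i=a_i-\sum_l B_{il}q_l$, where $B$ is symmetric and positive definite. With $b=a-c$, the vector of margins is
\[ p=b-Bq, \]
and agent $i$ earns $p_iq_i$. Let $W=B^{-1}$. The goods are \emph{gross substitutes} if raising one price never lowers the demand for another good:
\[ GS:\qquad W_{il}\le 0\quad\text{for all } i\ne l. \]
Every weighted graph gives such markets: if $A\ge0$ is its adjacency matrix, take $W=I-\eta A$ with $\eta>0$ and $\eta\lambda_{\max}(A)<1$. The \emph{symmetric market} of \cite{Lekeas} has $b=\beta\one$ with $\beta>0$ and $B=(1-\gamma)I+\gamma\one\one^T$. Write $\nu_k=1+\gamma(k-1)$. For $\gamma\in(0,1)$ this market has $W=(I-\gamma\one\one^T/\nu_n)/(1-\gamma)$, so it satisfies $GS$.

For a vector $x$ and $C\subseteq N$, let $x(C)=\sum_{i\in C}x_i$, and let $x_C$ be the restriction of $x$ to $C$, padded with zeros when needed. We write $B_{CT}$ for a submatrix, $B_C=B_{CC}$ and $B_C^{-1}=(B_C)^{-1}$. Inequalities and positive parts $x^+$ are taken entrywise.

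Given a partition of $N$, each coalition chooses its quantities to maximize its total profit, taking the other quantities as given. These problems are concave, so $q\ge0$ is an equilibrium iff for every coalition $C$ of the partition and every $i\in C$
\begin{equation}\label{kkt}
(Bq_C)_i\ge p_i,\quad\text{with equality if } q_i>0 .
\end{equation}
These are also the optimality conditions of the strictly concave potential $b\cdot q-\frac12q^TBq-\frac12\sum_Cq_C^TBq_C$ on $q\ge0$. Hence the equilibrium exists and is unique. Some agents may produce nothing in it.

Let $S$ be a coalition of $s$ agents and $\PP$ a partition of the \emph{outsiders} $N\setminus S$. The \emph{worth} $v^{\PP}(S)$ is the equilibrium profit of $S$ under $\{S\}\cup\PP$, and $v(N)$ is the monopoly profit. A system of \emph{beliefs} assigns a partition $\PP(S)$ to every non-empty $S\ne N$. An allocation $w$ with $w(N)=v(N)$ is \emph{blocked} by $S$ if $v^{\PP(S)}(S)>w(S)$. The \emph{core} is the set of allocations that no coalition blocks, and the network is \emph{stable} if the core is non-empty.

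\section{The worth function}

On a general network there is no convenient formula for the worth, so we bound it by comparison arguments. We use three standard facts from the potential theory of $M$-matrices (see \cite{DMS}). The first is the domination principle.

\begin{lemma}\label{tools}
Assume $GS$ and let $C\subseteq N$ be non-empty, with $T=N\setminus C$.

\noindent (a) If $(B\mu)_i\ge0$ whenever $\mu_i<0$, then $B\mu\ge0$. In particular $B\ge0$.

\noindent (b) $B_C^{-1}$ has non-positive off-diagonal entries, and $B_C^{-1}B_{CT}\ge0$. Hence $(B_C^{-1}f)_i\le0$ whenever $f\ge0$ and $f_i=0$.

\noindent (c) For every $f\in\mathbb R^C$ and every non-decreasing function $g$,
\[ \sum_{i\in C}g(f_i)(B_C^{-1}f)_i\ \ge\ \sum_{i\in C}g(f_i)f_i\,(B_C^{-1}\one)_i . \]
\end{lemma}

\pf (a) Write $B\mu=f^+-f^-$. By assumption $\mu\ge0$ on the support of $f^-$. Since $f^+$ and $f^-$ have disjoint supports, $GS$ gives
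\[ 0\le f^-\cdot\mu=f^-\cdot Wf^+-f^-\cdot Wf^-\le -f^-\cdot Wf^- , \]
so $f^-=0$. Taking unit vectors for $\mu$ gives $B\ge0$.

(b) Part (a) applied to $W_T^{-1}$ gives $W_T^{-1}\ge0$. Now use the identities $B_C^{-1}=W_C-W_{CT}W_T^{-1}W_{TC}$ and $B_C^{-1}B_{CT}=-W_{CT}W_T^{-1}$.

(c) The left side minus the right side equals
\[ \sum_{i<l}-(B_C^{-1})_{il}\,(g(f_i)-g(f_l))(f_i-f_l), \]
and every term is non-negative. \qed

\medskip

Let $m=Wb$, which is the demand when all goods are sold at cost. In this section we assume $GS$ and $m>0$. Then $b=Bm>0$, the grand coalition produces $m/2$ at margins $b/2$, and agent $i$ earns
\[ w_i^*=b_im_i/4 \]
on its own good. The allocation $w^*$ needs no transfers. In the symmetric market it is the equal split.

For a coalition $C$ put $e^C=B_C^{-1}b_C$. By Lemma \ref{tools}(b),
\[ e^C=m_C+B_C^{-1}B_{C,N\setminus C}\,m_{N\setminus C}\ge m_C , \]
so $e^C/2$ is what $C$ would produce if it had the market to itself. We define the \emph{share} of $C$ at its member $i$ by
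\[ \sigma_i(C)=m_i/e_i^C\in(0,1]. \]
In the symmetric market $\sigma_i(C)=\nu_{|C|}/\nu_n$, which tends to the ordinary market share $|C|/n$ as $\gamma\to1$. For a deviating coalition $S$ let
\[
r=\min_{i\in S}\sqrt{\sigma_i(S)},\qquad r_0=\min_{i\in S}\sqrt{\sigma_i(\{i\})},
\]
\[
\theta(S)=\max\left\{\frac{r}{2-r},\ \frac{r(1+r_0)}{2}\right\}.
\]

\begin{theorem}\label{share}
Assume $GS$ and $m>0$. If $\sigma_i(C)\le\theta(S)$ for every $C\in\PP$ and every $i\in C$, then $v^{\PP}(S)\le w^*(S)$.
\end{theorem}

\pf For $d_i>0$, the change of units $q_i\to d_iq_i$, $b_i\to b_i/d_i$, $B_{il}\to B_{il}/(d_id_l)$ preserves profits, shares and $GS$. So we may assume $b=\one$. Then $m=W\one$, $e^C=B_C^{-1}\one$ and $w^*=m/4$.

Let $q$ be the equilibrium under $\{S\}\cup\PP$ and $p$ its margins, so that $Wp=m-q$. On each coalition $C\in\{S\}\cup\PP$ define $\phi_C=B_Cq_C$. By (\ref{kkt}), $\phi\ge p$, with $\phi_i=p_i$ whenever $q_i>0$. Put
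\[ t=r/2,\qquad H=\{i\in N:p_i>t\},\qquad V=S\cap H . \]
We bound the profits of $S\setminus V$ and of $V$ separately.

\medskip\noindent\emph{Step 1: the members with low margins.} Let $L=\{i\in S:\phi_i\le t\}$. Then $L\subseteq S\setminus V$, and the other members of $S\setminus V$ produce nothing. Apply Lemma \ref{tools}(c) on $S$ to $f=\phi_S$, with $g(y)=-1$ for $y\le t$ and $g(y)=0$ otherwise. It gives $q(L)\le\sum_{i\in L}\phi_ie_i^S\le t\,e^S(L)$. Since $4t^2e_i^S\le m_i$ on $S$,
\[ \sum_{i\in S\setminus V}p_iq_i\le t\,q(L)\le t^2e^S(L)\le m(S\setminus V)/4 . \]
It remains to prove, for non-empty $V$, that
\begin{equation}\label{high}
\sum_{i\in V}p_iq_i\le m(V)/4 .
\end{equation}

\medskip\noindent\emph{Step 2: the case $\theta(S)=r/(2-r)$.} The hypothesis says that $te^C\ge(1-t)m_C$ for all $C\in\PP$. Let $g(y)=y$ for $y>t$ and $g(y)=0$ otherwise. Lemma \ref{tools}(c) on $N$ with $f=p$ gives
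\begin{equation}\label{all}
\sum_{i\in H}p_iq_i\le\sum_{i\in H}m_ip_i(1-p_i).
\end{equation}
On $C\in\PP$, with $f=\phi_C$, it gives
\begin{align*}
\sum_{i\in C\cap H}p_iq_i=\sum_{i\in C}g(\phi_i)q_i&\ge\sum_{i\in C}g(\phi_i)\phi_ie_i^C\\
&\ge\sum_{i\in C\cap H}p_i\,te_i^C\ge\sum_{i\in C\cap H}m_ip_i(1-p_i).
\end{align*}
Subtract these inequalities from (\ref{all}). As $p_i(1-p_i)\le1/4$, we get (\ref{high}).

\medskip\noindent\emph{Step 3: the case $\theta(S)>r/(2-r)$.} Put $\rho=1/(1+r_0)$. Now $\theta(S)=t/\rho>t/(1-t)$, so $\rho<1-t$, and the hypothesis says that $te^C\ge\rho m_C$ for all $C\in\PP$. We show that $V$ does no better than it could if all other agents produced $\rho m$.

Let $\tilde q$ be the demand after every margin below $t$ is raised to $t$:
\[ \tilde q=W(\one-\max(p,t\one))=q-W(t\one-p)^+=(1-t)m-W(p-t\one)^+ . \]
By Lemma \ref{tools}(b), the last two expressions give
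\begin{equation}\label{tilde}
\tilde q_i\ge q_i\ \text{ for } i\in H,\qquad \tilde q_i\ge\rho m_i\ \text{ for } i\notin H .
\end{equation}
Fix $C\in\PP$ and let $\chi=(\phi_C-t\one)^+\in\mathbb R^C$. We claim that
\begin{equation}\label{claim}
\tilde q_C\ge\rho m_C+B_C^{-1}\chi .
\end{equation}
If $\phi_i\le t$, then $i\notin H$ and $(B_C^{-1}\chi)_i\le0$, so (\ref{claim}) holds at $i$ by (\ref{tilde}). If $\phi_i>t$, write $\chi=\phi_C-t\one+(t\one-\phi_C)^+$. Lemma \ref{tools}(b) gives
\[ (B_C^{-1}\chi)_i\le q_i-te_i^C\le q_i-\rho m_i . \]
Moreover $q_i\le\tilde q_i$, because either $i\in H$, or $p_i\le t<\phi_i$ and so $q_i=0$. This proves (\ref{claim}).

Multiply (\ref{claim}) by $B_{VC}\ge0$. Since $B_{VC}B_C^{-1}\ge0$ and $\chi\ge0$, we get $B_{VC}\tilde q_C\ge\rho B_{VC}m_C$. Define
\[ h=B_{V,N\setminus V}\,m_{N\setminus V}=\one-B_Vm_V\ge0 . \]
Summing over $C\in\PP$ and using (\ref{tilde}) on $S$, we obtain
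\[ \one-p_V=(B\tilde q)_V\ge B_Vq_V+\rho h . \]
Therefore
\[ \sum_{i\in V}p_iq_i\le q_V\cdot(\one-\rho h)-q_V^TB_Vq_V\le\tfrac14(\one-\rho h)^TB_V^{-1}(\one-\rho h). \]
We have $B_V^{-1}(\one-\rho h)=(1-\rho)e^V+\rho m_V$ and $e^V(V)=m(V)+h\cdot e^V$. With $1-\rho=r_0\rho$, this yields
\[ (\one-\rho h)^TB_V^{-1}(\one-\rho h)=m(V)+\rho^2\,h\cdot(r_0^2e^V-m_V). \]
Finally, for $i\in V$ we have $1=(B_Ve^V)_i\ge B_{ii}e_i^V$ and $r_0^2\le\sigma_i(\{i\})=B_{ii}m_i$. Hence $r_0^2e^V\le m_V$, and (\ref{high}) follows. \qed

\medskip

The inequality $B_{ii}e_i^S\le b_i$ shows that $r_0\le r$. Also $(1+r)(2-r)/2$ lies in $[1,9/8]$ for $r\in[0,1]$. Therefore
\begin{equation}\label{gap}
\frac89\cdot\frac{r(1+r)}2\le\theta(S)\le\frac{r(1+r)}2 ,
\end{equation}
with equality on the right when $S$ is a single agent.

\begin{corollary}\label{core}
Assume $GS$ and $m>0$. If every coalition $S$ believes that all outsider shares will be at most $\theta(S)$, then $w^*$ is in the core.
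\end{corollary}

Since $w^*$ does not depend on the beliefs, the corollary also covers probabilistic beliefs supported on such partitions.

\boxedtext{Answer 1}{Suppose that the goods are gross substitutes and the grand coalition produces all of them. A group whose least share is $\sigma$ does not leave if it expects no rival coalition to have a share above $\sqrt\sigma/(2-\sqrt\sigma)$. Thus a small group may expect rivals much larger than itself and still stay.}

\section{The core}

We first express Theorem \ref{share} in terms of links. Suppose that $B$ has unit diagonal. Call a set $C$ \emph{regular of degree} $d_C$ if $\sum_{l\in C\setminus\{i\}}B_{il}=d_C$ for every $i\in C$.

\begin{corollary}
Assume that $GS$ holds, $b=\beta\one$ with $\beta>0$, $B$ has unit diagonal and $N$ is regular of degree $d$. If $S$ believes that the outsiders will form regular coalitions of degree at most $(\sqrt{1+d}-1)/2$, then $S$ does not block the equal split.
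\end{corollary}

\pf Here $m=\beta\one/(1+d)$, so $w^*$ is the equal split and $r\ge r_0=(1+d)^{-1/2}$. Each outsider coalition has $\sigma_i(C)=(1+d_C)/(1+d)\le r_0(1+r_0)/2\le\theta(S)$. \qed

\medskip

Next we consider the symmetric market with $\gamma\in(0,1]$. Let $\omega(x)=\gamma x/(\gamma x+2-2\gamma)$. If the outsider coalitions have sizes $s_1,\dots,s_j$, then by Theorem 1 and Corollary 1 of \cite{Lekeas}, which include the singular case $\gamma=1$,
\begin{equation}\label{sym}
v^{\PP}(S)=\frac{s\nu_s\beta^2}{\bigl(2\nu_s+(\nu_s+1-\gamma)\sum_{k=1}^j\omega(s_k)\bigr)^2},\qquad v(N)=\frac{n\beta^2}{4\nu_n}.
\end{equation}
As observed there, $S$ does not block the equal split iff
\begin{equation}\label{zeta}
\sum_{k=1}^j\omega(s_k)\ge\zeta:=\frac{2(\sqrt{\nu_s\nu_n}-\nu_s)}{\nu_s+1-\gamma}.
\end{equation}
The proof of Theorem 2 in \cite{Lekeas} takes $j^*=\zeta$ because the sum is at most $j$. However, (\ref{zeta}) requires a lower bound on the sum. The right bound comes from the partition with one large coalition, which Proposition 1 of \cite{Lekeas} identifies as the best one for $S$.

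\begin{proposition}\label{count}
In the symmetric market with $\gamma\in(0,1]$ and $1\le s<n$, let
\[ F(j)=(j-1)\,\omega(1)+\omega(n-s-j+1),\qquad 1\le j\le n-s . \]
There is a least $j^\dagger$ with $F(j^\dagger)\ge\zeta$. The inequality $v^{\PP}(S)\le s\,v(N)/n$ holds for all partitions $\PP$ with $j$ coalitions iff $j\ge j^\dagger$. Moreover
\[ 1+\frac{2-\gamma}{\gamma}(\zeta-1)\le j^\dagger\le\left\lceil\frac{2-\gamma}{\gamma}\,\zeta\right\rceil . \]
\end{proposition}

\pf Concavity gives $\omega(x)+\omega(y)\ge\omega(1)+\omega(x+y-1)$ for $x,y\ge1$. So $F(j)$ is the least value of the sum in (\ref{zeta}). Since $\omega(x)/x$ decreases, $\omega(x+1)\le\omega(x)+\omega(1)$, and $F$ is non-decreasing. From $2\sqrt{\nu_s\nu_n}\le\nu_s+\nu_n$ and $\nu_s\ge1$ we get
\[ \zeta\le\frac{\nu_n-\nu_s}{2-\gamma}=F(n-s), \]
so $j^\dagger$ exists. The two bounds follow from $j\omega(1)\le F(j)\le(j-1)\omega(1)+1$ and $\omega(1)=\gamma/(2-\gamma)$. \qed

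\medskip

For instance, Figure 2 of \cite{Lekeas} takes $n=46$, $s=4$, $\gamma=0.9$, where $\zeta\approx4.57$, and concludes that five coalitions suffice. But $F(5)\approx4.27$ and $F(6)\approx5.08$. So $S$ deviates against the sizes $(1,1,1,1,38)$, and $j^\dagger=6$.

\boxedtext{Answer 2}{In the symmetric market with $\gamma\in(0,1]$, a belief about the number of outsider coalitions alone rules out deviation exactly when that number is at least $j^\dagger$.}

We now show how little room is left in Theorem \ref{share}.

\begin{proposition}\label{sharp}
Let $j\ge1$ be an integer and $r_j=2/(j+2)$. There are markets with $GS$ and $m>0$ in which $v^{\PP}(S)>w^*(S)$, while $r$ is arbitrarily close to $r_j$ and all outsider shares are arbitrarily close to $r_j(1+r_j)/2$. They can be chosen to have either one of the following properties:

\noindent (i) $S$ is a single agent;

\noindent (ii) the market is symmetric, and its core is empty if all coalitions of size $s$ hold such a belief.
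\end{proposition}

\pf Note that $(1-r_j^2)/j=r_j(1+r_j)/2$. Take a rational $\sigma<r_j^2$ close to $r_j^2$. In both cases we use $B=(1-\gamma)I+\gamma\one\one^T$ and let $\gamma\uparrow1$.

(i) Let $n=j+1$, $m=(\sigma,\frac{1-\sigma}j,\dots,\frac{1-\sigma}j)$ and $b=Bm$. Let $S=\{1\}$ face $j$ singletons. Then $b\to\one$, and the shares $m_i/b_i$ tend to $m_i$. The vector $(B+I)^{-1}b$ tends to $\one/(j+2)$, so it is eventually positive and is the equilibrium. Hence $v^{\PP}(S)\to r_j^2/4$, while $w_1^*\to\sigma/4$.

(ii) Let $b=\one$, and choose $n$ so that $s=\sigma n$ and $(n-s)/j$ are integers. Let $S$ face $j$ coalitions of equal size. The shares tend to $\sigma$ and $(1-\sigma)/j$. By (\ref{sym}), $v^{\PP}(S)\to r_j^2/4$ and $s\,v(N)/n\to\sigma/4$. Every allocation gives at most $s\,v(N)/n$ to some coalition of size $s$, so the core is empty for $\gamma$ near $1$. \qed

\medskip

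Thus a continuous function of $r$ that can replace $\theta(S)$ in Theorem \ref{share} is at most $r(1+r)/2$ at every $r_j$. By (\ref{gap}), our threshold attains this value for single agents and is within a factor $9/8$ of it for all coalitions.

So far the grand coalition has produced every good. With large cost differences it closes some plants, and their owners may have to be compensated. The next theorem finds suitable transfers for every cost vector. Let $z$ be the equilibrium in which all agents act alone, and number the agents in non-increasing order of their profits at $z$. Let $[k]=\{1,\dots,k\}$, and let
\[ u(S)=\max_{x\in\mathbb R_+^S}\ x\cdot(b-Bz_{N\setminus S})-x^TBx \]
be the best profit of $S$ when the outsiders keep producing $z$, with $u(\emptyset)=0$.

\begin{theorem}\label{allcosts}
Assume $GS$ and let $b\in\mathbb R^n$ be arbitrary. If every coalition believes that the outsiders will stay alone, then the allocation
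\[ w_k=u([k])-u([k-1]),\qquad k=1,\dots,n, \]
is in the core.
\end{theorem}

The comparison with $z$ in the first step below follows an idea of \cite{CT}. The use of a vector of marginal contributions goes back to Shapley \cite{Shapley}. We need his convexity inequality only along the chosen order.

\medskip

\pf Change units so that $B_{ii}=1$ for all $i$. Then $0\le B_{il}\le1$. Let $p^0=b-Bz$. By (\ref{kkt}), $z=(p^0)^+$, so agent $i$ earns $z_i^2$ and $z_1\ge\dots\ge z_n$. Also
\begin{equation}\label{u}
u(S)=\max_{x\in\mathbb R_+^S}\ x\cdot(p^0+Bz_S)-x^TBx .
\end{equation}

\medskip\noindent\emph{Step 1: the worth of $S$ is at most $u(S)$.} Let $q$ be the equilibrium in which $S$ faces singletons, and $p$ its margins. Put $\mu=z-q$, so $B\mu=p-p^0$. If $\mu_i<0$, then $q_i>0$, and (\ref{kkt}) gives $p_i\ge q_i>z_i\ge p_i^0$. By Lemma \ref{tools}(a), $p\ge p^0$. Every outsider therefore produces $q_i=p_i^+\ge z_i$. As $B\ge0$, the profit of $S$ is at most $u(S)$.

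\medskip\noindent\emph{Step 2: reduction to one inequality.} Write $R+k$ for $R\cup\{k\}$. We shall prove that
\begin{equation}\label{marg}
u(S+k)-u(S)\le u(U+k)-u(U)\quad\text{for } S\subseteq U=[k-1].
\end{equation}
This suffices. Indeed $w(N)=u(N)=v(N)$, and for every coalition $S$
\[ u(S)=\sum_{k\in S}\bigl(u(S\cap[k])-u(S\cap[k-1])\bigr)\le w(S). \]

Suppose first that $z_k=0$, so $p_k^0\le0$. Let $x$ solve (\ref{u}) for some $R\subseteq U$, and put $\mu=2x-z_R$. If $\mu_i<0$, then $i\in R$ and $z_i>0$, and optimality gives $(B\mu)_i\ge p_i^0>0$. By Lemma \ref{tools}(a), $(B\mu)_k\ge0\ge p_k^0$. So $x$ is also optimal for $R+k$, and both sides of (\ref{marg}) vanish.

From now on $z_k>0$, so $p^0=z$ on $[k]$. Let $\delta$ be the $k$th unit vector. For $R\subseteq U$ and $\tau\in\mathbb R$ define
\[ \Phi_R(\tau)=\max_{x\in\mathbb R_+^R}\ x\cdot(z+Bz_R-\tau B\delta)-x^TBx . \]
The maximizer $x^R=x^R(\tau)$ is unique and continuous in $\tau$. For $i\in R$ it satisfies
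\begin{equation}\label{kktR}
2(Bx^R)_i\ge z_i+(Bz_R)_i-\tau B_{ik},\quad\text{with equality if } x_i^R>0 .
\end{equation}
We have $\Phi_R(0)=u(R)$, and $\Phi_R'(\tau)=-(Bx^R)_k$ by the envelope theorem. Separating the quantity $\xi$ of agent $k$ in (\ref{u}) gives
\begin{equation}\label{split}
u(R+k)=\max_{\xi\ge0}\ \Phi_R(2\xi-z_k)+\xi(Bz_R)_k+2z_k\xi-\xi^2 .
\end{equation}

\medskip\noindent\emph{Step 3: comparing $x^S$ and $x^U$.} We claim that
\begin{align}
Bx^U&\ge Bx^S&&\text{for all }\tau,\label{low}\\
Bx^U&\le Bx^S+Bz_{U\setminus S}&&\text{for }0\le\tau\le z_k.\label{up}
\end{align}
For (\ref{low}) take $\mu=x^U-x^S$. If $\mu_i<0$, then $x_i^S>0$, and (\ref{kktR}) gives $2(B\mu)_i\ge(Bz_{U\setminus S})_i\ge0$. So Lemma \ref{tools}(a) applies.

For (\ref{up}) let $y=B(2x^S-z_S)$. On $S$ we have $y_i\ge z_i-\tau B_{ik}\ge0$, because $z_i\ge z_k\ge\tau$. By Lemma \ref{tools}(a), $y\ge0$ on all of $N$. Now take $\mu=x^S+z_{U\setminus S}-x^U$. If $\mu_i<0$, then $x_i^U>0$, and equality in (\ref{kktR}) gives
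\[ 2(B\mu)_i=y_i+(Bz_{U\setminus S})_i-z_i+\tau B_{ik}. \]
For $i\in S$ this is non-negative because $y_i\ge z_i-\tau B_{ik}$. For $i\in U\setminus S$ it is non-negative because $(Bz_{U\setminus S})_i\ge z_i$. Lemma \ref{tools}(a) gives (\ref{up}).

\medskip\noindent\emph{Step 4: agent $k$ does not expand.} Let $x$ solve (\ref{u}) for $S+k$, and put $\xi=x_k$. We claim that $\xi\le z_k$. Assume $\xi>0$, and let
\[ f=B_{S+k}(2x-z_{S+k}-z_k\delta). \]
Optimality of $x$ gives $f_k=0$ and $f_i\ge z_i-z_kB_{ik}\ge0$ for $i\in S$. By Lemma \ref{tools}(b), $2\xi-2z_k=(B_{S+k}^{-1}f)_k\le0$.

\medskip\noindent\emph{Step 5: proof of (\ref{marg}).} This $\xi$ attains the maximum in (\ref{split}) for $R=S$ and is feasible for $R=U$. Put $\bar\tau=2\xi-z_k$. The right side of (\ref{marg}) minus the left side is then at least
\[ \xi\,(Bz_{U\setminus S})_k-\int_0^{\bar\tau}\bigl(Bx^U(\tau)-Bx^S(\tau)\bigr)_k\,d\tau . \]
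If $\bar\tau\le0$, this is non-negative by (\ref{low}). If $\bar\tau>0$, Step 4 gives $\bar\tau\le\xi\le z_k$, and by (\ref{up}) the expression is at least $(\xi-\bar\tau)(Bz_{U\setminus S})_k\ge0$. \qed

\medskip

The allocation is found by solving $n+1$ concave quadratic programs. In the terms of \cite{Lekeas}, Theorem \ref{allcosts} says that $j^*=n-s-1$ is a valid threshold on every network with $GS$. No smaller function of $n$ and $s$ is valid on all these networks, and $GS$ cannot be weakened to $B\ge0$. The examples that show this are in the Appendix.

\begin{proposition}\label{limits}
(i) For $n\ge3$ and $1\le s\le n-2$ there is a market with $GS$ and $m>0$ whose core is empty when three coalitions of size $s$ expect suitable partitions with $n-s-1$ coalitions and all others expect singletons.

\noindent (ii) There is a market with four agents and a positive definite $B\ge0$ whose core is empty when all coalitions expect singletons.
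\end{proposition}

\boxedtext{Answer 3}{With gross substitutes and any unit costs, the network is stable if deviators expect the outsiders to stay alone. No weaker belief about the number of coalitions alone works on all such networks.}

\section{Conclusions}

We studied coalitional beliefs in linear Cournot networks with gross substitutes and unequal costs. When the grand coalition produces every good, it is stable without transfers if each deviating group expects outsider shares of at most half the square root of its own least share, and Theorem \ref{share} gives a somewhat larger threshold. For arbitrary unit costs, it is stable with explicit transfers if deviators expect the outsiders to stay alone. This can fail without gross substitutes. In the symmetric market we determined the exact number of outsider coalitions that deters deviation. We have not decided whether Theorem \ref{share} holds with the threshold $r(1+r)/2$ for coalitions of every size, which would remove the factor $9/8$ in (\ref{gap}).

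\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{limits}:} (i) Let $b=\one$ and $B_{ii}=1$. Agents $1,2,3$ form a symmetric market with $\gamma=1/2$, and the other agents have no links. Whatever the beliefs, $\{1,2,3\}$ has worth $3/8$ and each isolated agent has worth $1/4$. These amounts add up to $v(N)$, so a core allocation $w$ pays exactly these amounts.

Fix a set $D$ of $s-1$ isolated agents. For $i=1,2,3$, let $D\cup\{i\}$ believe that the other two linked agents will merge and that the remaining outsiders will stay alone. By (\ref{sym}) its worth is $(s-1)/4+16/121$. Hence $w_1+w_2+w_3\ge48/121>3/8$, a contradiction.

(ii) Take the path
\[
B=\begin{pmatrix}1&3/4&0&0\\3/4&1&1/8&0\\0&1/8&1&3/4\\0&0&3/4&1\end{pmatrix},\qquad b=(2,3,3,2).
\]
The matrix is strictly diagonally dominant, hence positive definite. The vector $q=(0,\frac43,\frac43,0)$ solves $2Bq=b$, so $v(N)=4$. When $\{1,2\}$ faces two singletons, the equilibrium is $q=(0,104,88,40)/73$. Indeed, conditions (\ref{kkt}) read
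\[ \tfrac32q_2\ge2,\qquad 2q_2+\tfrac18q_3=3,\qquad \tfrac18q_2+2q_3+\tfrac34q_4=3,\qquad \tfrac34q_3+2q_4=2, \]
and all four hold. The worth of $\{1,2\}$ is $q_2^2=10816/5329>2$. By symmetry $\{3,4\}$ has the same worth, so no allocation of $v(N)=4$ satisfies both coalitions. \qed

\end{document}
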